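# Listing the Possible Targets When Sparse Joint Shift Is Not Identifiable

Claude

*Autonomous unpublished manuscript*

## Abstract

Sparse joint shift (SJS) lets the label and an unknown set of $m$ out of $d$ features shift together. The standard identifiability condition asks that the $L$ classes stay linearly independent after conditioning on $2m$ features, although $m$ would suffice if the shifted set were revealed. We ask what unlabeled data determine under this weaker condition. Each of the $\binom dm$ index sets could then propose its own target distribution, and for some sources each one does. We prove that under either of two nondegeneracy conditions, at most $\binom{m+L-1}{m}$ targets share a feature distribution. This bound is attained for all $m$ and $L$, does not depend on $d$, and equals $m+1$ for binary labels. It requires no smoothness of the source or of the shift. We give finite-sample estimators that return a list of this size containing an accurate value of a model's performance shift. We also show that $\Theta\big(\varepsilon^{-2}\log\binom{m+L-1}{m}\big)$ target labels are sufficient, and in the worst case necessary, to recover the target to accuracy $\varepsilon$.

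## 1 Introduction

A model in deployment is usually monitored without labels, so any estimate of its accuracy rests on an assumption about how the data have changed. Chen, Zaharia and Zou [5] proposed sparse joint shift. The label and $m$ features may shift arbitrarily, while the other features keep their conditional distribution given these.

The shifted features are unknown, and this has a cost. If they were known, it would suffice that the classes remain linearly independent given any $m$ features. To compare two competing explanations, the identifiability theorem of [5] conditions on the union of their index sets, and hence on up to $2m$ features. When only the first condition holds, each index set yields at most one target, but different sets may disagree. *How many different answers can they give?*

**When SJS has several answers: an example.** A clinic uses three conditionally independent tests, each with sensitivity and specificity $0.9$. At a new site the results are independent, with positive rates $0.26$, $0.5$ and $0.74$. Suppose two tests may have shifted. Depending on which test is stable, the prevalence is $0.2$, $0.5$ or $0.8$, and each value fits the data exactly. With a thousand dependent features there are almost half a million pairs to consider. We show that for a nondegenerate source they still yield at most three targets.

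Write $N=\binom{m+L-1}{m}$. **Our contributions are:**

1. We prove that at most $N$ targets under SJS share a feature distribution, provided the source posterior is diffuse or has constant rank. The bound is attained in both cases. Under linear independence alone, the maximum is $\binom dm$, even for two classes.
2. We give two estimators that return at most $N$ values, one of which is close to the performance shift. The first is explicit and avoids searching over index sets. The second rests on a stability theorem that is uniform in $d$.
3. We determine, up to an absolute constant, how many target labels are needed to resolve the ambiguity. The use of a few target labels was raised as future work in [5].

**Related Work.** **Sparse joint shift:** Tasche [16] extends SJS to sub-$\sigma$-algebras and proves identifiability from a rank condition, again imposed jointly on two competing explanations. Teisseyre and Mielniczuk [17] treat known shifted features, and Amoukou et al. [1] search over feature subsets. We know of no earlier bound on the number of targets, beyond the trivial $\binom dm$, when uniqueness fails.

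**Instruments and label shift:** An unshifted feature plays the role of a shadow variable in missing-data analysis [7, 13]. The factor two above parallels the majority rule for invalid instruments [11]. For a fixed set of stable features, the estimator in Theorem 3 is a conditional form of confusion-matrix inversion [14, 16].

**List decoding:** Returning a short list and choosing from it with trusted data is the approach of Charikar, Steinhardt and Valiant [4]. Our counting lemma is a relative of Bollobás's set-pair inequality [3]. It uses axioms of the Sharir–Welzl type [15] and the random pruning idea of Kopparty et al. [12]. The induction that combines different regions of the feature space resembles the analysis of interleaved codes in [9]. The new difficulty is that weights and posteriors are arbitrary measurable functions, so no code is given. We extract the required finite structure by sampling a grid and applying Ramsey's theorem.

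## 2 Preliminaries and Problem Statement

**Source and model.** Features lie in a product $\mathcal X=\prod_{i=1}^d\mathcal X_i$ of standard Borel spaces, and labels lie in $[L]$ with $L\ge2$. The source has a density $p_s(x,y)$ with respect to a product probability measure $\mu=\bigotimes_i\mu_i$ on $\mathcal X$. This covers mass functions and Lebesgue densities. The source posterior is the vector
$$\eta(x)=\big(p_s(y\mid x)\big)_{y\in[L]}\in\mathbb R^L .$$
For a model $f$ and a loss $\ell$ with values in $[0,1]$, the performance shift is $\Delta=\mathbb E_t\,\ell(f(X),Y)-\mathbb E_s\,\ell(f(X),Y)$.

**Sparse joint shift.** Fix $1\le m<d$. Targets are absolutely continuous with respect to the source. A target is under *$m$-SJS* if $p_t(x,y)=w(x_I,y)\,p_s(x,y)$ for a measurable $w\ge0$ and a set $I$ of at most $m$ features [5, 16]. By enlarging $I$, we always take $|I|=m$. We regard the weight as a vector $w(x)\in\mathbb R^L$ that depends only on $x_I$. The target feature density is then
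$$p_t(x)=p_s(x)\;w(x)\cdot\eta(x).$$

**Problem statement.** For a feature density $q$, let $\mathcal L(q)$ be the set of joint distributions under $m$-SJS whose feature density is $q$. We want to bound $|\mathcal L(q)|$, list the possible values of $\Delta$ from unlabeled samples, and select the right target using few labels. The source is treated as known throughout.

## 3 SJS Is Identifiable up to a Short List

All hyperplanes in the next definition pass through the origin of $\mathbb R^L$.

**Definition 1.** The source is *$k$-independent* if, for every set $K$ of $k$ features and almost every $x_K$, no hyperplane has probability one under the law of $\eta(X)$ given $X_K=x_K$. It is *$k$-diffuse* if every hyperplane has probability zero under these laws.

The first property says that the $L$ functions $p_s(x_K,\cdot,y)$ are linearly independent. It gives uniqueness for known $I$ when $k=m$, and for unknown $I$ when $k=2m$ [5].

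For binary labels, $k$-independence says that the posterior is nonconstant given any $k$ features, and $k$-diffuseness says that it has no atoms. The two coincide for real-analytic posteriors on a box with Lebesgue measure. A source on a finite space is never diffuse, so we also consider a second condition.

**Definition 2.** The source has *constant rank* if $p_s(x)>0$ almost everywhere and, for every $B\subseteq[d]$, the matrix
$$G_B(x)=\mathbb E_s\big[\eta(X)\eta(X)^\top\mid X_{B^c}=x_{B^c}\big]$$
has the same rank $\rho(B)$ for almost every $x$. The source is *$k$-regular* if it is $k$-diffuse, or if it is $k$-independent with constant rank.

The rank of $G_B$ is the rank of the $L$ functions $x_B\mapsto p_s(x_B,x_{B^c},y)$. Every positive source with additive logits has constant rank, because changing $x_{B^c}$ only rescales these functions and multiplies them by a common positive function. This includes naive Bayes models, and logistic regression with any positive feature density.

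### 3.1 How many targets can share a feature distribution?

All proofs are in Appendix B.

**Theorem 1.** *Let $m\le k<d$, and suppose the source is $k$-regular. Then for every $q$,*
$$|\mathcal L(q)|\le\binom{k+L-1}{L-1}\Big/\binom{k-m+L-1}{L-1}.$$
*In particular, $|\mathcal L(q)|\le N$ for every $m$-regular source.*

The number of features does not appear. For binary labels the bound is $(k+1)/(k+1-m)$, which falls from $m+1$ at $k=m$ to less than $2$ at $k=2m$. In the diffuse case the support is arbitrary, and the informative features may differ from one region to another. One might expect the ambiguities of different regions to multiply, but the theorem shows that the global bound stays the same.

### 3.2 Can the bound or the assumption be improved?

**Theorem 2.**

1. *For all $m$, $L$ and $d\ge m+L-1$, the value $|\mathcal L(q)|=N$ is attained by an $m$-independent naive Bayes source with binary features. It is also attained by an $m$-diffuse source for which some model has $N$ different accuracies on $\mathcal L(q)$.*
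2. *For $L=2$ and all $m\le k<d$, some $k$-diffuse source attains $\lfloor (k+1)/(k+1-m)\rfloor$.*
3. *For $L=2$ and all $d>m$, some positive $m$-independent source on a finite space attains $|\mathcal L(q)|=\binom dm$.*

The source in part 3 is well conditioned: given any $m$ features, the posterior of the first class is $1/2$ or $3/4$ with equal probability. Good conditioning for each index set therefore cannot replace regularity.

## 4 List Estimation under Sparse Joint Shift

### 4.1 Listing the performance shift from unlabeled samples

Suppose we have $n_t$ independent unlabeled target samples. We give one estimator for each kind of regular source.

**Sources of constant rank.** We grow a tree whose nodes are pairs $(B,A)$. The features in $B$ are presumed stable, and those in $A$ are presumed shifted. The root is $(\emptyset,\emptyset)$.

- If $\rho(B)=L$, the node is a leaf.
- Otherwise, pick $i\notin A$ with $\rho(B\cup\{i\})>\rho(B)$. Create the child $(B\cup\{i\},A)$ and, if $|A|<m$, the child $(B,A\cup\{i\})$.

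For each leaf, define
$$c_B(x)=\Big(\mathbb E_s\big[\ell(f(X),y)\,\eta_y(X)\mid x_{B^c}\big]\Big)_{y\in[L]},\qquad g_B(x)=c_B(x)^\top G_B(x)^{-1}\eta(x).$$
Let $\hat\Delta_B$ be the target sample mean of $g_B$ minus the source loss.

**Theorem 3.** *Suppose the source is $m$-independent with constant rank. Then the tree is well defined and has at most $N$ leaves, each with $|B|\le L-1$. If $G_B\succeq\sigma\,\mathrm{Id}$ almost everywhere at every leaf, with $\sigma>0$, then for every target under $m$-SJS, with probability at least $1-\delta$,*
$$\min_{B}|\hat\Delta_B-\Delta|\le\frac1\sigma\sqrt{\frac{2\log(2/\delta)}{n_t}} .$$

The tree depends only on the source. Evaluating $g_B$ requires integrating over at most $L-1$ features and solving one $L\times L$ system. The weights need not be bounded.

**Diffuse sources.** Here the informative features may vary with $x$, so one tree no longer suffices. We use a quantitative form of diffuseness.

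**Theorem 4.** *Let $\Lambda\ge1$ and $\alpha>0$. Suppose that*

- *(i) $p_s(x_i\mid x_{[d]\setminus\{i\}})\le\Lambda$ for every $i$;*
- *(ii) for every $K$ of size $m$ and almost every $x_K$, we have $\mathbb P_s(|u\cdot\eta(X)|\le t\mid x_K)\le\Lambda t^\alpha$ for all unit vectors $u$ and all $t>0$.*

*Consider targets under $m$-SJS whose weights are at most $\Lambda$. There is a constant $C=C(m,L,\alpha)$ such that the following hold for $0<\varepsilon\le1/2$.*

1. *Among any $N+1$ such targets whose feature densities are pairwise within $(\varepsilon/\Lambda)^C$ in $L^1$, two have joint densities within $\varepsilon$ in $L^1$.*
2. *If $n_t\ge(\Lambda/\varepsilon)^C\log(d/\delta)$, some estimator returns at most $N$ numbers, one of which is within $\varepsilon$ of $\Delta$ with probability at least $1-\delta$.*

Thus the short list persists when the fit is only approximate. For example, take binary logistic regression with uniform features on $[0,1]^d$. The assumptions hold with $\Lambda$ independent of $d$ if the parameters have bounded $\ell_1$ norm and $m+1$ feature coefficients are bounded away from zero.

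### 4.2 How many target labels resolve the ambiguity?

Now suppose $q$ is known. A learner may choose points $x$ adaptively and receive independent labels drawn from $p_t(\cdot\mid x)$. It must output a joint density within $\varepsilon$ of $p_t$ in $L^1$ with probability at least $2/3$.

**Theorem 5.** *For every $m$-regular source, $O(\varepsilon^{-2}\log N)$ labels at points drawn from $q$ suffice. Conversely, for all $m$, $L$, $d\ge m+L-1$ and $\varepsilon\le\varepsilon_0$, there are an $m$-diffuse source and a density $q$ for which every learner needs $\Omega(\varepsilon^{-2}\log N)$ labels. The number $\varepsilon_0>0$ and the implied constants are absolute.*

For binary labels the answer is $\Theta(\varepsilon^{-2}\log(m+1))$, although the weight is an arbitrary function of $m$ unknown features.

## 5 Conclusion

For a regular source, not knowing the shifted features leaves at most $\binom{m+L-1}{m}$ possible targets, and this is the exact worst case. The bound carries over to finite samples and determines the worst-case number of target labels needed. The exact list size for $L\ge3$ and $m<k<2m$ remains open. So does the question of whether Theorem 4 holds at the rate $n_t^{-1/2}$.

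## Appendix A: Limitations

The results are theoretical and do not account for error in estimating the source. The estimator in Theorem 4 is not claimed to be computationally efficient. Its exponent $C$ comes from Ramsey's theorem and the Łojasiewicz inequality, and we do not compute it. The constant $\sigma$ in Theorem 3 can be small when every feature is individually weak.

## Appendix B: Proofs

Throughout, $n=L-1$.

### B.1 Proof of Theorem 1

We first prove a counting inequality, which settles the constant-rank case. We then reduce the diffuse case to finite grids of constant rank.

For $|A|\le k$, put $b(A)=\binom{k-|A|+n}{n}$. A map $\rho$ from the subsets of a finite set $U$ to $\{1,\dots,L\}$ is a *rank function* if:

- **(R1)** $B\subseteq B'$ implies $\rho(B)\le\rho(B')$.
- **(R2)** If $\rho(B\cup\{i\})=\rho(B)$, then $\rho(B'\cup\{i\})=\rho(B')$ for all $B'\supseteq B$.
- **(R3)** $\rho(B)=L$ whenever $|U\setminus B|\le k$.

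**Lemma 6.** *The ranks of a constant-rank source satisfy (R1) and (R2). Moreover, suppose $u(x)\in\mathbb R^L$ depends only on $x_A$, is not almost everywhere zero, and satisfies $u\cdot\eta=0$ almost everywhere. Then $\rho(A^c)<L$.*

*Proof.* Let $\Gamma_B=\int\eta\eta^\top d\mu_B$, where only the coordinates in $B$ are integrated. Since $p_s(x)>0$, the matrices $\Gamma_B$ and $G_B$ have the same kernel almost everywhere.

A vector lies in the kernel of an integral of positive semidefinite matrices exactly when it lies in the kernel of almost every integrand. For $B\subseteq B'$ we have $\Gamma_{B'}=\int\Gamma_B\,d\mu_{B'}$. Hence $\ker\Gamma_{B'}\subseteq\ker\Gamma_B$ almost everywhere, which gives (R1).

If $\rho(B\cup\{i\})=\rho(B)$, then $\Gamma_B$ and $\Gamma_{B\cup\{i\}}$ have equal kernels almost everywhere. So do their integrals with respect to $\mu_{B'}$, which are $\Gamma_{B'}$ and $\Gamma_{B'\cup\{i\}}$. This gives (R2).

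The last claim follows from $u^\top\Gamma_{A^c}u=\int(u\cdot\eta)^2d\mu_{A^c}=0$. ∎

**Lemma 7.** *Let $\rho$ be a rank function on $U$. Let $A_1,\dots,A_r\subseteq U$ have size at most $k$ and contain a common set $A_0$. If $\rho(U\setminus(A_i\cup A_j))<L$ for all $1\le i<j\le r$, then*
$$\sum_{j=1}^r b(A_j)\le b(A_0).$$

*Proof.* Let $D(B)=\{i:\rho(B\cup\{i\})>\rho(B)\}$. By (R2), $D(B)$ can only shrink as $B$ grows. Adding the elements outside $D(B)$ one at a time shows that $\rho(U\setminus D(B))=\rho(B)$. By (R3),
$$\rho(B)<L\quad\Longrightarrow\quad|D(B)|\ge k+1.\tag{B.1}$$

For $|A|\le k$, define a random process $\Pi_A$. It starts from $B=\emptyset$ and, while $\rho(B)<L$, adds a uniformly random element of $D(B)\setminus A$ to $B$.

A run has $T\le n$ steps. The sets $D_1,\dots,D_T$ that it encounters are strictly decreasing, since each chosen element leaves $D$. By (B.1), $|D_t|\ge k+1+T-t$.

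Let $A\supseteq A_0$. Every run of $\Pi_A$ is also a run of $\Pi_{A_0}$. The ratio of its probability under $\Pi_{A_0}$ to its probability under $\Pi_A$ is
$$\prod_{t=1}^T\frac{|D_t\setminus A|}{|D_t\setminus A_0|}\ \ge\ \prod_{l=1}^T\Big(1-\frac{|A|-|A_0|}{k+l-|A_0|}\Big)\ \ge\ \prod_{l=1}^n\frac{k+l-|A|}{k+l-|A_0|}=\frac{b(A)}{b(A_0)}.$$
Summing over the runs of $\Pi_A$ shows that the output of $\Pi_{A_0}$ avoids $A$ with probability at least $b(A)/b(A_0)$.

The output has rank $L$, so by (R1) it cannot avoid both $A_i$ and $A_j$ when $i\ne j$. The $r$ avoidance events are therefore disjoint, and their probabilities sum to at most one. ∎

**The constant-rank case.** Take distinct members of $\mathcal L(q)$, with weights $w_j$ and index sets $I_j$ for $j\in[r]$. Their feature densities agree, so
$$(w_i-w_j)\cdot\eta=0\qquad\mathbb P_s\text{-almost surely}.\tag{B.2}$$
By Lemma 6 and $k$-independence, $\rho$ is a rank function on $[d]$, and $\rho((I_i\cup I_j)^c)<L$ for $i\neq j$. Lemma 7 with $A_0=\emptyset$ gives
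$$r\binom{k-m+n}{n}\le\binom{k+n}{n},\tag{B.3}$$
as required.

For the diffuse case we need two more lemmas. Given sets $I_1,\dots,I_r$ of size $m$ and a nonempty $S\subseteq[r]$, write $A_S=\bigcap_{j\in S}I_j$. A *splitting* of $S$ is a partition $\pi$ of $S$ into at least two blocks such that
$$\sum_{c\in\pi}b(A_c)\le b(A_S).$$

**Lemma 8.** *If every $S\subseteq[r]$ with $|S|\ge2$ has a splitting, then (B.3) holds.*

*Proof.* We show by induction on $|S|$ that $|S|\binom{k-m+n}{n}\le b(A_S)$. For singletons this is an equality. For larger $S$, add the inequalities for the blocks of a splitting. Finally, $b(A_{[r]})\le b(\emptyset)$. ∎

Let $U\subseteq[d]$ contain all the $I_j$, with $|U|\ge k$. We consider grids $[M]^{U\cup\{0\}}$ with one extra coordinate $0$. A *diagonal* is a set of $L$ grid points that agree on some $k$ coordinates of $U$ and are pairwise different in every other coordinate.

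**Lemma 9.** *There is $M=M(|U|,L)$ with the following property. Let $\eta$ map the grid to the probability simplex in $\mathbb R^L$. For $j\in S$, let $w_j$ map the grid to $\mathbb R^L$ and depend only on the coordinates in $I_j$. Let $\pi$ partition $S$ into at least two blocks. Suppose that:*

- *(a) at every point, $w_i=w_j$ for $i,j$ in the same block, and $(w_i-w_j)\cdot\eta=0$ for all $i,j\in S$;*
- *(b) at every point, $w_i\ne w_j$ for $i,j$ in different blocks, and the values of $\eta$ on each diagonal are linearly independent.*

*Then $\pi$ is a splitting.*

*Proof.* We use the product Ramsey theorem [10]. Fix finitely many integers $s_i\le t$ and a number of colours. For large enough $M$, every colouring of $\prod_i\binom{[M]}{s_i}$ is constant on some $\prod_i\binom{T_i}{s_i}$ with all $|T_i|=t$.

For $B\subseteq U\cup\{0\}$, consider the boxes with $L$ values in each coordinate of $B$ and one value in every other coordinate. Colour each box by the dimension of the span of $\eta$ on it. Applying the theorem successively for all $B$ gives a subgrid of side $L$ on which each of these colourings is constant.

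With the uniform measure and posterior $\eta$, this subgrid is a source of constant rank. Call its ranks $\rho$, and put $\rho'(B)=\rho(B\cup\{0\})$ for $B\subseteq U$. Lemma 6 gives (R1) and (R2) for $\rho'$. Fixing $k$ coordinates of $U$ leaves a box containing a diagonal, so (b) gives (R3).

Let $w_c$ be the common weight of a block $c$. Each coordinate outside $A_c$ is ignored by some member of $c$, and hence by $w_c$. So $w_c$ depends only on $A_c$. For $c\ne c'$, applying Lemma 6 to $w_c-w_{c'}$ gives $\rho'(U\setminus(A_c\cup A_{c'}))<L$. Now apply Lemma 7 with $A_0=A_S$. ∎

**Random grids.** In a product probability space with $d'$ coordinates and measure $\mu$, draw $M$ independent values for each coordinate and form the grid of all their combinations. For every measurable set $E$,
$$\mathbb P(\text{the whole grid lies in }E)\ge\mu(E)^{M^{d'}}.\tag{B.4}$$
This is the usual box-counting argument [8]. Given the values drawn for all other coordinates, the $M$ slices in one coordinate are independent and identically distributed. By Jensen's inequality, the probability with $M$ slices is at least the $M$-th power of the probability with one slice. Repeating this for each coordinate gives (B.4).

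**The diffuse case.** Take distinct members of $\mathcal L(q)$ as before. Let $U=[d]$, and let coordinate $0$ be a dummy. Fix $S\subseteq[r]$ with $|S|\ge2$.

The targets are distinct, so there is a set of positive measure on which $p_s(x)>0$, the equations (B.2) hold, and the vectors $w_j(x)$, $j\in S$, are not all equal. On some subset $E$ of positive measure, the partition of $S$ by equality of these vectors is a fixed partition $\pi$. By (B.4), a random grid lies in $E$ with positive probability.

Given their common coordinates $x_K$, the $L$ points of a diagonal are independent. Reveal them in order. By diffuseness, there is probability zero that the next point has positive source density and a posterior in the span of the previous ones. There are finitely many diagonals, so some grid inside $E$ satisfies both (a) and (b).

By Lemma 9, $\pi$ is a splitting of $S$. Lemma 8 now gives (B.3). ∎

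### B.2 Proof of Theorem 2

In parts 1 and 2 it suffices to treat the smallest $d$. Adding features independent of everything else preserves both the assumptions and the targets.

**A naive Bayes source.** Let $d=m+n$, and take positive class priors. Given $y$, let the features be independent Bernoulli$(\theta_y)$, with distinct $\theta_y\in(0,1)$.

For $|B|=n$, the $L$ functions $z\mapsto\theta_y^{|z|}(1-\theta_y)^{n-|z|}$ form a basis of the symmetric functions on $\{0,1\}^B$, by Vandermonde's determinant. So the source is $m$-independent. Also, for every symmetric distribution $q$ and every $I$ of size $m$, there is a unique real $w_I$ with
$$\sum_y w_I(x_I,y)\,p_s(x,y)=q(x).$$
This $w_I$ is linear in $q$ and equals $1$ at the source marginal, so it is positive for all nearby $q$. By uniqueness, it is symmetric in the coordinates of $I$.

The symmetric functions on $\{0,1\}^d$ have dimension $d+1>L$. We can therefore choose a nearby $q$ outside the span of the functions $p_s(\cdot,y)$.

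Suppose $w_I=w_J$ with $I\ne J$. Then $w_I$ ignores one coordinate of $I$, and by symmetry it ignores all of them. This puts $q$ in the excluded span. Hence all $\binom{m+n}{m}=N$ targets are distinct.

**Linear sources.** Let $H=\{u\in\mathbb R^L:\sum_yu_y=0\}$, and take $v_1,\dots,v_d\in H$. Let $X$ be uniform on $[-1,1]^d$. For small $\tau>0$, put
$$\eta(x)=\tfrac1L\mathbf 1+\tau\sum_ix_iv_i .$$
If every $d-k$ of the $v_i$ span $H$, this source is $k$-diffuse. Indeed, $u\cdot\eta$ is affine in the free coordinates. If it vanishes identically, then $u$ is a multiple of $\mathbf 1$, and $\mathbf 1\cdot\eta=1$ forces $u=0$.

Fix numbers $c_1,\dots,c_d$. Suppose $u_I\in H$ satisfies $\|u_I\|_\infty\le1/2$ and
$$u_I\cdot v_i=c_i\qquad\text{for all }i\notin I.\tag{B.5}$$
Define
$$w_I(x)=u_I+\Big(1+\tau\sum_{i\in I}(c_i-u_I\cdot v_i)\,x_i\Big)\mathbf 1 .$$
For small $\tau$ this weight is positive, and $w_I\cdot\eta=1+\tau\sum_ic_ix_i$. All such targets therefore have the same feature density. As $\tau\to0$, their posteriors converge uniformly to $(\mathbf 1+u_I)/L$.

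For part 1, let $d=m+n$, and choose the $v_i$ so that any $n$ of them are linearly independent. Then (B.5) has a unique solution for every $I$. For small generic $c$, no $n+1$ of the equations are consistent, so the $N$ vectors $u_I$ are distinct. After a generic rotation of $H$, their first coordinates are distinct too. For small $\tau$, the model that always predicts class 1 then has $N$ different accuracies.

For part 2, let $d=k+1$ and $v_i=(1,-1)$ for all $i$. Form $\lfloor(k+1)/(k+1-m)\rfloor$ disjoint blocks of $k+1-m$ features. Let $c$ be constant on each block, with a different small value on each. Taking $I$ to be the complement of a block gives one target per block, and these targets are distinct.

**A source with a full list.** Let feature $i$ consist of one sign $x_{i,I}$ for each $m$-set $I$ containing $i$. Let $\mu$ be uniform, and put $g_I=\prod_{i\in I}x_{i,I}$. Let $E$ be the event that all the $g_I$ are equal.

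Give the source the feature distribution $\frac12\mu(\cdot\mid E)+\frac12\mu(\cdot\mid E^c)$. Set $\eta=(3/4,1/4)$ on $E$ and $\eta=(1/2,1/2)$ off $E$.

Under $\mu$, given $x_K$ with $|K|=m$, the signs $g_I$ with $I\ne K$ are independent and uniform. So $E$ is independent of $X_K$, under $\mu$ and under the source. The two values of $\eta$ thus have conditional probability $1/2$ each, and the source is $m$-independent.

The weights $w_I=(1+g_I/2,\;1-g_I/2)$ are pairwise distinct. We have $w_I\cdot\eta=1$ off $E$ and $w_I\cdot\eta=1+g_I/4$ on $E$. This function has mean one and does not depend on $I$. ∎

### B.3 Proof of Theorem 3

At a node with $\rho(B)<L$, (B.1) gives $|D(B)|>m\ge|A|$, so a suitable feature $i$ exists.

Encode each path to a leaf as a word recording whether $B$ or $A$ grew at each step. The word has at most $n$ letters of the first kind and at most $m$ of the second, and no such word is a prefix of another. Extend each word to have exactly $n$ and $m$ letters of the two kinds. The extended words are distinct, so there are at most $N$ leaves.

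Let $I$ be the true index set. Follow the path that puts $i$ into $A$ exactly when $i\in I$. That child always exists, because $A\subseteq I$ and $i\in I\setminus A$ imply $|A|<m$. The path ends at a leaf with $B\cap I=\emptyset$.

At this leaf $w$ is a function of $x_{B^c}$. Conditioning on $x_{B^c}$ gives
$$\mathbb E_t\,g_B=\mathbb E_s\big[c_B^\top G_B^{-1}\eta\eta^\top w\big]=\mathbb E_s\big[c_B^\top w\big]=\mathbb E_t\,\ell(f(X),Y).$$
Also $|g_B|\le\|c_B\|_2\|\eta\|_2/\sigma\le1/\sigma$. Hoeffding's inequality for this one leaf finishes the proof. ∎

### B.4 Proof of Theorem 4

**Part 1.** Take $k=m$, and put $\beta=\varepsilon/\Lambda\le1/2$ and $\xi=\beta^C$. All constants below depend only on $m$, $L$ and $\alpha$.

Suppose $N+1$ targets have feature densities pairwise within $\xi$ and joint densities pairwise more than $\varepsilon$ apart. We show that for large $C$, every $S\subseteq[N+1]$ with $|S|\ge2$ has a splitting. This contradicts Lemma 8.

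*Step 1: removing the dependence on $d$.* Let $U=\bigcup_jI_j$, so that $|U|\le m(N+1)$. Merge the features outside $U$, if there are any, into one coordinate $x_0$. Use its source marginal as its reference measure, and call the resulting product measure $\mu'$.

By averaging (i), the conditional density of a feature given any subset of the other features is at most $\Lambda$. By the chain rule, the source feature density $p'$ with respect to $\mu'$ is at most $\Lambda^{|U|}$.

*Step 2: a quantitative form of Lemma 9.* We use the Łojasiewicz inequality [2, Corollary 2.6.7]. Let $\varphi,\psi\ge0$ be continuous semialgebraic functions on a compact semialgebraic set, such that $\varphi=0$ implies $\psi=0$. Then $\psi^a\le a'\varphi$ for some $a,a'\ge1$.

Apply this to the set of arrays in Lemma 9 whose weights lie in $[0,1]^L$, with the following two functions:

- $\varphi$ is the maximum, over the grid, of the within-block distances $\|w_i-w_j\|_\infty$ and of all the numbers $|(w_i-w_j)\cdot\eta|$;
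- $\psi$ is the minimum of the between-block distances over the grid and of the absolute determinants of $\eta$ on the diagonals.

If $\pi$ has at least two blocks and is not a splitting, Lemma 9 says that $\varphi=0$ implies $\psi=0$. In that case
$$\psi^a\le a'\varphi.\tag{B.6}$$
Up to relabelling, there are finitely many choices of $U$, $(I_j)$, $S$ and $\pi$. Since $\psi\le1$, one pair $a,a'$ serves for all of them.

*Step 3: a set with a fixed pattern.* Fix $S$ and distinct $i,j\in S$. The $L^1$ distance between their joint densities is at most $\mathbb E_s\|w_i-w_j\|_\infty$. Hence $\|w_i-w_j\|_\infty>\varepsilon/2$ with source probability at least $\beta/2$.

From this event remove the points where $p'<\beta/8$. Also remove the points where $|(w_{i'}-w_{j'})\cdot\eta|>\sqrt\xi$ for some pair $i',j'$. The first set has source probability at most $\beta/8$. By Markov's inequality, the second has probability at most $(N+1)^2\sqrt\xi$, which is at most $\beta/8$ for large $C$. The remaining set $E_0$ satisfies
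$$\mu'(E_0)\ge\frac{\beta}{4\Lambda^{|U|}} .$$

Let $R=(N+1)^2$. Consider any positive scales $\theta_0,\dots,\theta_R$ with $\theta_0\le\varepsilon/2$ and $\theta_{r+1}\le\theta_r/2$. At each $x\in E_0$, some interval $(\theta_{r+1},\theta_r]$ contains none of the pairwise distances between the weights indexed by $S$. Being within distance $\theta_{r+1}$ is then an equivalence relation on $S$ with at least two classes.

By pigeonhole, $r$ and the resulting partition $\pi$ are fixed on a set $E\subseteq E_0$ carrying a constant fraction of $\mu'(E_0)$. By (B.4), a random grid lies in $E$ with probability at least $\beta^{C_1}$. The constant $C_1$ does not depend on the scales.

*Step 4: determinants.* Reveal the points of a diagonal in order. Given $x_K$ and the earlier points, choose a unit vector $u$ orthogonal to their posteriors. Since $p'\ge\beta/8$ on $E$, assumption (ii) shows that the next point lies in $E$ and has $|u\cdot\eta|\le t$ with conditional probability at most
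$$(8/\beta)\,p'(x_K)\,\Lambda t^\alpha .$$
Here $p'(x_K)$ is the marginal density, so this bound has mean $8\Lambda t^\alpha/\beta$.

Take $t=\beta^{C_2}$ with $C_2$ large. A union bound over all diagonals and positions gives a failure probability below $\beta^{C_1}$. So some grid inside $E$ has absolute determinant at least $t^L$ on every diagonal. The constant $C_2$ also does not depend on the scales.

*Step 5: choosing the scales.* Set
$$\theta_0=\min(t^L,\varepsilon/2),\qquad\theta_{r+1}=\frac{(\theta_r/\Lambda)^a}{2a'} .$$
Then $\theta_R\ge\beta^{C_3}$, so we can choose $C$ with $\sqrt\xi\le\theta_R$.

On the grid from Step 4, divide all weights by $\Lambda$. The resulting array has $\psi\ge\theta_r/\Lambda$ and $\varphi\le\theta_{r+1}$. This violates (B.6), so $\pi$ is a splitting of $S$. Part 1 follows.

**Part 2.** We combine part 1 with the classical construction of tests between convex sets of distributions.

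A *hypothesis* is a pair $(I,t)$ with $|I|=m$ and $t\in\varepsilon\mathbb Z\cap[-1,1]$. Let $\mathcal Q_{I,t}$ be the set of feature densities of targets with index set $I$, weights at most $\Lambda$, and $|\Delta-t|\le\varepsilon$. This set is convex. Discard the hypotheses for which it is empty. At most $3d^m/\varepsilon$ remain, and the true target satisfies at least one of them.

Call an $(N+1)$-tuple of hypotheses *spread* if its values of $t$ are pairwise more than $3\varepsilon$ apart. Targets satisfying these hypotheses have joint densities pairwise more than $\varepsilon$ apart. Give $(L^1)^{N+1}$ the maximum norm. By part 1, the product $\prod_j\mathcal Q_j$ of the corresponding sets is at distance at least $\xi/2$ from the subspace $\{(q,\dots,q):q\in L^1\}$.

The Hahn–Banach theorem therefore gives functions $g_1,\dots,g_{N+1}$ with
$$|g_j|\le1,\qquad\sum_jg_j=0,\qquad\sum_j\gamma_j\ge\xi/2,\quad\text{where }\gamma_j=\inf_{q\in\mathcal Q_j}\int g_j\,q\,d\mu .$$
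Reject the $j$-th hypothesis if the sample mean of $g_j$ is below $\gamma_j-\xi/(4(N+1))$. Do this for every spread tuple. The sample means sum to zero, so every spread tuple loses at least one member.

By Hoeffding's inequality and a union bound, a fixed true hypothesis survives with probability at least $1-\delta$ once $n_t$ exceeds an absolute constant times
$$(N+1)^2\,\xi^{-2}\Big((N+1)\log\frac{3d^m}{\varepsilon}+\log\frac1\delta\Big).$$

Return a maximal set of surviving values of $t$ that are pairwise more than $3\varepsilon$ apart. It has at most $N$ elements. If the true hypothesis survives, one element is within $4\varepsilon$ of $\Delta$. Replacing $\varepsilon$ by $\varepsilon/4$ and enlarging $C$ proves the claim. ∎

### B.5 Proof of Theorem 5

**Upper bound.** We use minimum-distance selection [6]. By Theorem 1, $|\mathcal L(q)|\le N$. Consider the at most $N^2$ sets $\{(x,y):p(x,y)>p'(x,y)\}$ with $p,p'\in\mathcal L(q)$.

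With $O(\varepsilon^{-2}\log N)$ labeled samples, all their probabilities are estimated within $\varepsilon/4$ with probability at least $2/3$. Select the member of $\mathcal L(q)$ whose largest discrepancy from these estimates is smallest. It agrees with $p_t$ to within $\varepsilon/2$ on the set where it exceeds $p_t$. So it is within $\varepsilon$ of $p_t$ in $L^1$.

**Lower bound.** We use the linear sources of B.2 with $d=m+n$, and add irrelevant features for larger $d$. That construction remains valid when $c$ and $u_I$ are finitely valued functions of $x_d$, provided $c_d=0$ and $d\in I$.

Let $h=\lfloor L/2\rfloor$. Embed $z\in\mathbb R^h$ in $H$ as $(z_1,-z_1,\dots,z_h,-z_h)$, followed by a zero if $L$ is odd. Each feature supplies one equation in (B.5). We use $n-h$ features, never placed in $I$, for homogeneous equations that confine $u_I$ to this subspace. The other $m+h$ features are assigned as follows, for a parameter $0<\theta\le1/8$.

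*Case $m>h$.* Put $g=h$ and $s=\lceil m/h\rceil\ge2$. Since $gs\le m+h-1$, we can form $g$ groups of $s$ features and keep feature $d$ aside. A feature $i$ in group $j$ supplies the equation $z_j=\theta r_i(x_d)$, where the $r_i$ are distinct Rademacher functions of $x_d$. Unused features have $c_i=0$.

For each word in $[s]^g$, keep the indicated feature of each group stable. Put the remaining $m$ of these $m+h$ features into $I$. Each position in which two words differ contributes $\theta$ to the expected $\ell_1$ distance between their solutions $z$.

*Case $m\le h$.* Put $g=m$ and $s=\lfloor h/m\rfloor+1\ge2$. Form $g$ disjoint groups of $s-1$ coordinates of $z$. Set each leftover coordinate to zero, using one stable feature for each.

In each group, choose $s$ affinely independent points of $[-\theta,\theta]^{s-1}$ at pairwise $\ell_1$ distance $\Omega(\theta s)$. Such points exist by the Gilbert–Varshamov bound and a small perturbation. Let $s$ features supply the equations of the facets of their simplex.

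A word in $[s]^g$ selects one vertex in each group. Let $I$ consist of the $m$ features whose facets are opposite these vertices. Then (B.5) is solved by the selected vertices.

*Both cases.* The bound $\binom{m+n}{j}\le(e(m+n)/j)^j$, with $j=n$ in the first case and $j=m$ in the second, gives $g\log s=\Omega(\log N)$. By the Gilbert–Varshamov bound, there are at least $\max(2,s^{g/4})$ words at pairwise Hamming distance at least $g/8$. The corresponding solutions satisfy
$$\|u_I\|_\infty\le\theta,\qquad\mathbb E\,\|u_I-u_J\|_1=\Omega(\theta L)\quad\text{for }I\ne J.$$

Each of these finitely many systems (B.5) is nonsingular. We may therefore perturb the $v_i$ so that any $n$ of them are independent, while changing the solutions arbitrarily little. The source is then $m$-diffuse.

For small $\tau$, we obtain $\exp(\Omega(\log N))$ targets, and at least two, with the following properties:

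- they have a common feature density;
- their joint densities are pairwise $\Omega(\theta)$ apart in $L^1$;
- all their posterior probabilities lie in $[(1-2\theta)/L,\,(1+2\theta)/L]$.

By the last property, the Kullback–Leibler divergence between any two of their posteriors is $O(\theta^2)$ at every point. By the chain rule, $T$ adaptive queries give divergence $O(T\theta^2)$ between the laws of the transcripts.

Take $\theta$ to be a large absolute multiple of $\varepsilon$, so that an $\varepsilon$-accurate output identifies the target. Fano's inequality, or Pinsker's inequality when the family has bounded size, gives $T=\Omega(\varepsilon^{-2}\log N)$. ∎
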